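# Continuity of the dual solution and Bernstein's theorem for a class of degenerate scalar problems with linear growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalar autonomous variational integrals with linear growth whose ellipticity in the direction of the gradient may decay arbitrarily fast. The integrand is assumed to be smooth, to have positive Hessian, and to be elliptic along level sets. Its homogeneous extension is assumed to be $\mathrm C^2$ and to satisfy a mild condition on third derivatives. This includes the radial $\mu$-elliptic model integrands for all $\mu\ge3$. We prove that the dual solutions have an interior modulus of continuity, independent of the boundary data, if and only if all entire minimizing hypersurfaces of the recession function are hyperplanes. This holds in dimensions $n\le3$ and, for a Euclidean recession function, exactly for $n\le7$. In these cases the graph of every BV-minimizer is a $\mathrm C^1$ hypersurface, and entire minimizers are affine. For $n=8$ and every $\mu>3$ the model integrand has a discontinuous dual solution.

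MSC (2020): 49N60, 49N15 (primary); 35B08, 35J70, 49Q20 (secondary)

**Contents**

1. Introduction
2. Statement of the results
3. Preliminaries
4. Flatness controls the normal
5. Horizontal propagation of gradient bounds
6. A half-space theorem
7. Classification of entire limits
8. Proof of the continuity criterion
9. A discontinuous dual solution

## 1 Introduction

Let $n\ge2$, let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, and let $f\colon\mathbb R^n\to\mathbb R$ be a strictly convex $\mathrm C^1$-function with linear growth. Given $u_0\in\mathrm W^{1,1}(\mathbb R^n)$, we consider the scalar problem to

$$\text{minimize }\int_\Omega f(\nabla w)\,\mathrm dx\ \text{ among } w\in u_0+\mathrm W^{1,1}_0(\Omega),\tag{P}$$

and its dual, in which $f^*$ is the convex conjugate of $f$:

$$\text{maximize }R_{u_0}[\tau]:=\int_\Omega\big[\tau\cdot\nabla u_0-f^*(\tau)\big]\mathrm dx\ \text{ among }\tau\in\mathrm L^\infty(\Omega,\mathbb R^n)\text{ with }\operatorname{div}\tau=0.\tag{P*}$$

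In general (P) can be solved only after relaxation. Let $f^\infty(z):=\lim_{t\to\infty}f(tz)/t$ be the recession function. A *generalized minimizer* of (P) is a minimizer of

$$\int_\Omega f(\nabla w)\,\mathrm dx+\int_{\overline\Omega}f^\infty\Big(\frac{\mathrm{dD^s}w}{\mathrm d|\mathrm{D^s}w|}\Big)\mathrm d|\mathrm{D^s}w|$$

among all $w\in\mathrm{BV}(\Omega)$, extended by $u_0$. Generalized minimizers exist, but they may be singular and non-unique. Beck & Schmidt showed that a single vector field governs all of them. We need the following special case of [4, Theorems 1.1 and 2.1, Corollary 2.2].

**Theorem 1.1** (duality and extremality relations). *The infimum in* (P), *the minimum of the relaxed functional, and the maximum in* (P\*) *coincide, and* (P\*) *has exactly one solution. A function $u\in\mathrm{BV}(\Omega)$ and a bounded divergence-free field $\sigma$ are both extremal if and only if*

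$$\sigma=\nabla f(\nabla u)\quad\mathscr L^n\text{-a.e.},\qquad f^\infty\Big(\frac{\mathrm{dD^s}u}{\mathrm d|\mathrm{D^s}u|}\Big)=\frac{\mathrm d[\![\sigma\cdot\mathrm Du]\!]^{\mathrm s}}{\mathrm d|\mathrm{D^s}u|}\quad|\mathrm{D^s}u|\text{-a.e. on }\overline\Omega.\tag{1.1}$$

Here $[\![\sigma\cdot\mathrm Du]\!]$ is Anzellotti's pairing [2], taken up to the boundary. Inside $\Omega$ it is the ordinary product if $\sigma$ is continuous.

The dual solution $\sigma$ is also called the *stress*, and its continuity is the hypothesis on which the uniqueness criteria for minimizers in [4] rest. Without a quantitative lower bound for $\nabla^2f$, however, little is known about it. Under natural upper bounds, $\sigma$ is in $\mathrm W^{1,2}_{\rm loc}$ and is continuous on an open set of full measure; see [27, 6]. In the plane, (P\*) is a constrained problem for a stream function, and two-dimensional methods such as those of [12] are available.

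In higher dimensions, continuity everywhere has usually been obtained by first bounding $\nabla u$, as in [23, 6]. This requires a lower bound $\nabla^2f(z)\ge c(1+|z|)^{-\mu}$, known as $\mu$-ellipticity, with $\mu\le3$. The same range gives $\mathrm W^{1,1}$-regularity [6, 3, 17]. For $\mu>3$ minimizers can be singular: Gmeineder [21] has constructed autonomous examples with jumps.

In this paper we determine, for a class of integrands with arbitrarily fast degeneration, when $\sigma$ has a universal modulus of continuity. The rate of degeneration plays no role. The answer depends only on the minimal hypersurfaces of $f^\infty$ in $\mathbb R^n$.

## 2 Statement of the results

Our first hypothesis is ellipticity along level sets. Writing $\zeta^\perp$ for the component of $\zeta$ orthogonal to $z$, we require, with some $\lambda>0$,

$$f\in\mathrm C^\infty(\mathbb R^n),\qquad\nabla^2f>0,\qquad\nabla^2f(z)(\zeta,\zeta)\ge\lambda\frac{|\zeta^\perp|^2}{|z|}\quad\text{for }|z|\ge1.\tag{Ell}$$

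No quantitative lower bound is imposed in the direction of $z$. The other two hypotheses concern the parametric integrand

$$\Phi(\xi,\tau):=|\tau|f(\xi/|\tau|)\quad\text{for }\tau\ne0,\qquad\Phi(\xi,0):=f^\infty(\xi).$$

Possibly after adding a constant to $f$, we assume

$$\Phi\in\mathrm C^2(\mathbb R^{n+1}\setminus\{0\}),\qquad f^\infty\in\mathrm C^\infty(\mathbb R^n\setminus\{0\}),\tag{Par}$$

and, uniformly for $|\xi|=1$ as $\tau\searrow0$,

$$|\nabla_\xi^3\Phi|=O(1),\qquad|\partial_\tau\nabla^2_\xi\Phi|+\tau|\partial^2_\tau\nabla_\xi\Phi|+\tau|\partial_\tau^3\Phi|\to0.\tag{Osc}$$

Condition (Osc) excludes rapid oscillation of $\nabla^2f$. It is used only in Lemma 5.1.

Let $f(z)=g(|z|)$ be smooth with $\nabla^2f>0$. Then all three hypotheses hold provided that

$$t^3g''(t)\text{ has a finite limit, possibly }0,\quad\text{and}\quad t\,(t^3g''(t))'\to0\qquad\text{as }t\to\infty.\tag{2.1}$$

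We check this, and an anisotropic version, in Section 3.2. Examples are $\log\cosh|z|$ and the $\mu$-elliptic model integrands

$$f_\mu(z):=\int_0^{|z|}\!\int_0^s(1+t^2)^{-\mu/2}\,\mathrm dt\,\mathrm ds,\qquad\mu\ge3.$$

Up to a constant, $f_3$ is the area integrand.

A function $u\in\mathrm{BV}_{\rm loc}$ is a *local minimizer* if it minimizes the relaxed functional under compactly supported perturbations. Its stress is $\sigma:=\nabla f(\nabla u)$. On every compactly contained ball $B$ with $|\mathrm Du|(\partial B)=0$, such a $u$ is a generalized minimizer for its own trace, and $\sigma$ is the dual solution.

The decisive condition is the following Bernstein property of $f^\infty$, where $\nu_A$ denotes the inner normal:

$$\begin{gathered}\text{every set }A\subset\mathbb R^n\text{ which locally minimizes }\textstyle\int_{\partial^*A}f^\infty(\nu_A)\,\mathrm d\mathscr H^{n-1}\\ \text{is, up to a null set, empty, all of }\mathbb R^n\text{, or a half-space.}\end{gathered}\tag{Ber}$$

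**Theorem 2.1** (continuity criterion for the dual solution). *Assume that $f$ satisfies* (Ell), (Par), *and* (Osc). *Then the following are equivalent:*

1. *The recession function satisfies* (Ber).
2. *There is a continuous non-decreasing $\omega\colon[0,1]\to[0,\infty)$ with $\omega(0)=0$, depending only on $f$, such that the stress of every local minimizer on a ball $\mathrm B_R(x_0)$ is continuous and satisfies*
$$|\sigma(x)-\sigma(x_0)|\le\omega\big(|x-x_0|/R\big)\qquad\text{for all }x\in\mathrm B_R(x_0).\tag{2.2}$$

No norm of $u$ or of the boundary data enters (2.2). The theorem will be proved in Sections 4–8.

**Corollary 2.2** (low dimensions). *Assume* (Ell), (Par), (Osc), *and either $n\le3$, or $n\le7$ and $f^\infty$ is a multiple of the Euclidean norm. Then the solution of* (P\*) *is continuous in $\Omega$ for every $u_0$, and* (2.2) *holds on all balls in $\Omega$.*

*Proof.* In the Euclidean case (Ber) is Simons' theorem [29]. For $n\le3$, minimizing boundaries of the smooth elliptic integrand $f^\infty$ have no singular points [1]. Apply this to a blow-down of an entire minimizer. It follows that the minimizer is almost flat at arbitrarily large scales, and the $\varepsilon$-regularity theorem of [1] gives (Ber). ∎

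Property (Ber) fails for the Euclidean norm if $n\ge8$ [8], and for certain other elliptic norms already if $n=4$ [25].

To describe the consequences for minimizers, let $K$ be the closure of $\nabla f(\mathbb R^n)$. In Section 3.2 we show that $\nabla_\xi\Phi$ maps the closed lower unit hemisphere homeomorphically onto $K$, and the equator onto $\partial K$. We denote the inverse map by $\mathfrak n$.

**Corollary 2.3** ($\mathrm C^1$ graphs and uniqueness of the normal). *Assume* (Ell), (Par), (Osc), (Ber). *Let $u$ be a local minimizer on an open set $U$, with stress $\sigma$.*

1. *The boundary of the subgraph of $u$ is a $\mathrm C^1$ hypersurface in $U\times\mathbb R$. Its inner normal at $(x,t)$ is $\mathfrak n(\sigma(x))$.*
2. *The set $U_0:=\{\sigma\in\operatorname{int}K\}$ is open and has full measure. On $U_0$ the function $u$ is smooth, and $|\nabla u(x)|\to\infty$ whenever $x\in U_0$ tends to a point of $U\setminus U_0$.*

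*In particular, all generalized minimizers of* (P) *have the same singular set, and any two differ by a constant on each component of its complement.*

*Proof.* The inner normal of the subgraph is $(\nabla u,-1)/\sqrt{1+|\nabla u|^2}$ over the absolutely continuous part of $\mathrm Du$, and $(\mathrm{dD^s}u/\mathrm d|\mathrm{D^s}u|,0)$ over the singular part; see [18, Section 4.1.5]. Since $\sigma$ is continuous, the two relations in (1.1) identify both vectors with $\mathfrak n(\sigma)$. A set of locally finite perimeter with continuous normal has a $\mathrm C^1$ boundary [19, Theorem 4.11].

On $U_0$, (1.1) gives $\mathrm{D^s}u=0$ and $\nabla u=(\nabla f)^{-1}(\sigma)$. The remaining claims follow from elliptic regularity and the uniqueness of $\sigma$. ∎

Thus, where a minimizer jumps, its graph joins the vertical wall without a corner. The set $U\setminus U_0$ can be non-empty already in the plane (Remark 9.1). For this reason we do not claim uniqueness of $\mathrm Du$: the argument for [4, Corollary 2.4] needs $\sigma\in\operatorname{int}K$ at every point.

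**Corollary 2.4** (Bernstein theorem). *Assume* (Ell), (Par), (Osc), (Ber). *Then every local minimizer in $\mathrm{BV}_{\rm loc}(\mathbb R^n)$ is affine. In particular, every entire $\mathrm C^2$ solution of $\operatorname{div}\nabla f(\nabla u)=0$ is affine.*

*Proof.* Sending $R\to\infty$ in (2.2), we see that $\sigma$ is constant. By Corollary 2.3 we get $U_0=\mathbb R^n$, and $\nabla u$ is constant. ∎

For the area integrand and $n\ge8$, the uniform estimate (2.2) fails, but each stress is still smooth. Beyond $\mu=3$, continuity itself is lost.

**Theorem 2.5** (discontinuity in dimension eight). *Let $n=8$, and let $f(z)=g(|z|)$ satisfy* (Ell), (Par), *and $g''(t)\le Ct^{-\mu}$ for $t\ge1$, with some $\mu>3$. Then there is a continuous $u_0\in\mathrm W^{1,1}(\mathbb R^8)$ such that the solution of* (P\*) *on the unit ball has no representative which is continuous at the origin.*

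We compare these statements with earlier work. For uniformly elliptic $\Phi$, the Bernstein theorem is due to Simon [28] if $n=3$, or if $n\le7$ and $\Phi$ is close to the area integrand. Mooney & Yang [24] found counterexamples for $n=4$. For degenerate $\Phi$, the results known to us are two-dimensional; see Farina, Sciunzi & Valdinoci [15], Bildhauer & Fuchs [7], and [30]. To our knowledge, Corollaries 2.2–2.4 are new for $f_\mu$ whenever $\mu>3$ and $3\le n\le7$. We do not treat $f_\mu$ with $\mu<3$ or vector-valued problems, and our modulus $\omega$ is not explicit.

The uniformly elliptic theory rests on $\varepsilon$-regularity and on the strong maximum principle for the vertical component of the normal. In our setting the classical $\varepsilon$-regularity theorem does not apply at vertical planes, and that maximum principle is false. We proceed in three steps.

- In Section 4 we show that closeness to a plane still controls the normal.
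- In Section 5 we show that gradient bounds propagate along level sets.
- In Section 7 we use these facts to produce, from any non-flat entire limit of solutions, another one in which a level set contains a complete $f^\infty$-minimizing hypersurface. By (Ber) this hypersurface is a hyperplane, and the half-space theorem of Section 6 gives a contradiction.

## 3 Preliminaries

### 3.1 Notation and normalizations

Until the end of Section 8 we assume (Ell), (Par), and (Osc). Subtracting a linear function from $f$ shifts $\sigma$ by a constant, and affects neither the hypotheses nor the minimizers. We therefore assume $\nabla f(0)=0$. All hypotheses, including (Ber), are also preserved by orthogonal changes of variables in $\mathbb R^n$.

Points of $\mathbb R^{n+1}$ are written $X=(x,t)$, and $t$ is called the height. Vectors orthogonal to $e_{n+1}$ are called *horizontal*. Balls in $\mathbb R^n$ and $\mathbb R^{n+1}$ are denoted by $\mathrm B_r$ and $\mathbf B_r$, respectively. Constants $c,C>0$ depend only on $f$ unless stated otherwise.

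A *solution* is a smooth solution $u$ of $\operatorname{div}\nabla f(\nabla u)=0$. We associate with it the subgraph $E=\{t<u(x)\}$, the graph $M$, and

$$v:=\sqrt{1+|\nabla u|^2},\qquad\nu:=(\nabla u,-1)/v.$$

The class of such graphs is invariant under translations and dilations of $\mathbb R^{n+1}$.

### 3.2 The parametric integrand

The function $\Phi$ is convex, positively $1$-homogeneous, and even in $\tau$. Hence $\Phi(\xi,\tau)\ge f^\infty(\xi)$, and in particular $f\ge f^\infty$. By our normalization, $\Phi$ is positive away from $0$.

For a unit vector $\nu$ we write

$$\langle V,V'\rangle_\nu:=\nabla^2\Phi(\nu)(V,V'),\qquad|V|^2_\nu:=\langle V,V\rangle_\nu\le C|V|^2.$$

This form annihilates $\nu$. For $\nu=(z,-1)/\sqrt{1+|z|^2}$, every $V$ equals a horizontal vector $(\zeta,0)$ modulo $\nu$, and then $|V|_\nu^2=\sqrt{1+|z|^2}\,\nabla^2f(z)(\zeta,\zeta)$. Thus (Ell), symmetry, and continuity give, for all unit $\nu$,

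$$(V\cdot e)^2\le C|e|^2|V|_\nu^2\qquad\text{for all }V\text{ and all horizontal }e\perp\nu,\tag{3.1}$$

$$|V|^2\le C_\kappa|V|^2_\nu\qquad\text{for }V\perp\nu,\text{ if }|\nu_{n+1}|\ge\kappa>0.\tag{3.2}$$

Taylor's formula on the segment between two unit vectors, or positivity if they are antipodal, now yields

$$\Phi(\nu)>\nabla\Phi(\nu')\cdot\nu\qquad\text{for unit vectors }\nu\ne\nu'.\tag{3.3}$$

Let $W:=\{T\in\mathbb R^{n+1}:T\cdot\nu\le\Phi(\nu)\text{ for all }\nu\}$. If $T\in W$ and $T\cdot\nu=\Phi(\nu)$ for a unit vector $\nu$, then $T=\nabla\Phi(\nu)$. By (3.3), $T$ then determines $\nu$. We also recall that $K=\{\sigma:\sigma\cdot\xi\le f^\infty(\xi)\text{ for all }\xi\}$.

The map $\nabla_\xi\Phi$ is injective on the closed lower hemisphere. Indeed, suppose $\nabla\Phi(\nu)-\nabla\Phi(\nu')=\beta e_{n+1}$, where we may assume $\beta\ge0$. Multiplying by $\nu$ gives $\Phi(\nu)\le\nabla\Phi(\nu')\cdot\nu$, so $\nu=\nu'$. Moreover,

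$$\nabla\Phi(z,-1)=\big(\nabla f(z),f^*(\nabla f(z))\big).$$

So the open hemisphere is mapped onto the open set $\nabla f(\mathbb R^n)$, while the equator is mapped into $\partial K$. This proves the properties of $\mathfrak n$ stated in Section 2. It also shows that $f^*$ is continuous on $K$.

Finally we verify the examples. Suppose that $f$ is smooth with $\nabla^2f>0$, and that $f=g\circ\varphi$ for large $|z|$. Here $g$ satisfies (2.1), and $\varphi$ is positive, smooth, and $1$-homogeneous on $\mathbb R^n\setminus\{0\}$, with $\nabla^2\varphi(\xi)>0$ on $\xi^\perp$. Then (Ell) follows from $\nabla^2f\ge g'(\varphi)\nabla^2\varphi$.

The function $\gamma(w):=wg(1/w)$ satisfies $\gamma''(1/t)=t^3g''(t)$. Hence $\gamma$ is $\mathrm C^2$ up to $0$, and $w\gamma'''(w)\to0$ as $w\searrow0$. Adding a constant to $g$, we achieve $\gamma'(0)=0$. Now (Par) and (Osc) follow by differentiating $\Phi(\xi,\tau)=\varphi(\xi)\gamma(|\tau|/\varphi(\xi))$.

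### 3.3 Calibrated sets

Let $O\subset\mathbb R^{n+1}$ be open. For a set $E$ of locally finite perimeter in $O$, with inner normal $\nu_E$, let $P_E:=\Phi(\nu_E)\mathscr H^n\llcorner\partial^*E$. If $T\in\mathrm L^\infty(O,W)$ is divergence-free, then mollification of $T$ shows

$$\operatorname{div}(\mathbb 1_ET)\le P_E\qquad\text{as measures on }O.\tag{3.4}$$

We say that $E$ is *calibrated* by $T$ if equality holds. The subgraph of a solution is calibrated by $T=\nabla\Phi(\nabla u,-1)$, which depends only on $x$. We use the following standard facts; compare [10, Section 2] for the estimates in (C1).

**(C1)** A calibrated set minimizes $P_E$ under compactly supported perturbations. We represent it by the open set of points near which it has full measure, so that $\partial E=\operatorname{spt}P_E$ in $O$. If $X\in\partial E$ and $\mathbf B_{2r}(X)\subset O$, then $P_E(\mathbf B_r(X))\le Cr^n$, and both $E$ and its complement have measure at least $cr^{n+1}$ in $\mathbf B_r(X)$.

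**(C2)** Let $E_j$ be calibrated by $T_j$ in open sets exhausting $O$. Then, along a subsequence, $E_j\to E$ in $\mathrm L^1_{\rm loc}$ and $T_j\overset*\rightharpoonup T$. By (3.4) and lower semicontinuity, $E$ is calibrated by $T$, and $P_{E_j}\overset*\rightharpoonup P_E$. By (C1), the boundaries converge in the sense of Kuratowski.

**(C3)** If $E$ and $G$ are calibrated by the same field, then so is $E\cap G$. This follows from (3.4) and $P_{E\cap G}+P_{E\cup G}\le P_E+P_G$.

**(C4)** If $E$ is calibrated by $T$, then its complement is calibrated by $-T$ with respect to $\Phi(-\,\cdot\,)$.

**(C5)** A set with non-empty boundary which is calibrated in $\mathbb R^{n+1}$ by a constant field has constant normal, and so is a half-space.

We use the same terminology in $\mathbb R^n$, with $f^\infty$ and $K$ in place of $\Phi$ and $W$. If $T$ depends only on $x$, then it calibrates $A\times\mathbb R$ if and only if its horizontal part calibrates $A$.

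## 4 Flatness controls the normal

**Proposition 4.1** (flatness estimate). *For every unit vector $\nu_0$ and every $\delta>0$ there is an $\varepsilon>0$ with the following property. If the subgraph $E$ of a solution on $\mathrm B_2$ satisfies*

$$\mathscr L^{n+1}\big((E\,\triangle\,\{X\cdot\nu_0>0\})\cap\mathbf B_2\big)\le\varepsilon,$$

*then $|\nu-\nu_0|\le\delta$ on $M\cap\mathbf B_1$.*

We use a De Giorgi iteration on the tilt, as Bellettini [5] does for stable minimal hypersurfaces. To cope with the degeneracy we measure the tilt by polyhedral cones. On each face, either the equation is uniformly elliptic or only horizontal curvatures occur.

In this section $\nabla^M$ is the tangential gradient on $M$. We write $A$ for the symmetric matrix with columns $\nabla^M\nu_1,\dots,\nabla^M\nu_{n+1}$. For a convex, positively $1$-homogeneous $H\colon\mathbb R^{n+1}\to[0,\infty)$ we set

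$$Q_H:=\sum_{\alpha,\beta}\partial_{\alpha\beta}H(\nu)\langle\nabla^M\nu_\alpha,\nabla^M\nu_\beta\rangle_\nu$$

where $H$ is $\mathrm C^2$ near $\nu$, and $Q_H:=0$ elsewhere. For the Euclidean norm this quantity is $Q:=\sum_\alpha|\nabla^M\nu_\alpha|_\nu^2$. By (3.1), (3.2), and the symmetry of $A$,

$$|Ae|^2\le C|e|^2Q\ \text{ for horizontal }e\perp\nu,\qquad|A|^2\le C_\kappa Q\ \text{ where }|\nu_{n+1}|\ge\kappa.\tag{4.1}$$

**Lemma 4.2** (Caccioppoli and Sobolev inequalities). *Let $M$ be the graph of a solution on $\mathrm B_2$. For $H$ as above and Lipschitz $\zeta$ with compact support in $M\cap\mathbf B_2$, we have*

$$\int_M\zeta^2H(\nu)Q_H\le\int_MH(\nu)^2|\nabla^M\zeta|^2_\nu,\tag{4.2}$$

$$\|\zeta\|_{\mathrm L^{n/(n-1)}(M)}\le C\int_M|\nabla^M\zeta|.\tag{4.3}$$

*Proof.* Suppose first that $h\ge0$ is smooth and convex on $\mathbb R^n$. Put $a:=\nabla^2f(\nabla u)$ and $\psi:=h(\nabla u)$. The differentiated equation gives, with summation over repeated indices,

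$$\operatorname{div}(a\nabla\psi)=a_{ij}\,\partial_{kl}h(\nabla u)\,\partial_{ik}u\,\partial_{jl}u=:q\ge0.$$

Regarding $\zeta$ as a function of $x$ and testing with $\psi\zeta^2$, we obtain

$$\int\zeta^2\psi q\,\mathrm dx\le\int\psi^2a(\nabla\zeta,\nabla\zeta)\,\mathrm dx.$$

By mollification and Fatou's lemma this applies to $h=H(\,\cdot\,,-1)$. For this choice $\psi=vH(\nu)$ and $q=Q_H$. Since $a(\nabla\zeta,\nabla\zeta)=|\nabla^M\zeta|^2_\nu/v$ and $\mathrm d\mathscr H^n=v\,\mathrm dx$, we get (4.2).

Next let $D\Subset M\cap\mathbf B_2$ be a smooth domain. By the isoperimetric inequality [16, 4.2.10], $\partial D$ bounds an integral current of mass at most $C\mathscr H^{n-1}(\partial D)^{n/(n-1)}$. After a projection, this current has compact support in $\mathbf B_2$. The bounded calibration $T$ has the same flux through it as through $D$, and the latter flux is $\int_D\Phi(\nu)\ge c\mathscr H^n(D)$. The coarea formula now gives (4.3). ∎

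*Proof of Proposition 4.1.* Choose an orthonormal basis of $\nu_0^\perp$, which contains $e_{n+1}$ if $\nu_0$ is horizontal. Let $\mathcal E$ consist of these vectors and their negatives. Where $\nu\cdot\nu_0>0$, set

$$\rho_e:=\frac{\nu\cdot e}{\nu\cdot\nu_0},\qquad s:=\max_{e\in\mathcal E}\rho_e,$$

and set $s:=\infty$ elsewhere. Fix $\kappa\in(0,\frac12)$ so small that $s\le2\kappa$ implies

$$|\nu-\nu_0|\le\delta,\qquad\nu\cdot\nu_0\ge\tfrac12,\qquad|\nu_{n+1}|\ge\tfrac12|\nu_0\cdot e_{n+1}|.$$

Constants may now depend on $\kappa$ and $\nu_0$.

*Step 1.* We claim that

$$|\nabla^Ms|^2\le CQ\qquad\text{a.e. on }\{\kappa<s<2\kappa\}.\tag{4.4}$$

Almost everywhere on $\{s=\rho_e\}$ we have $\nabla^Ms=(\nu\cdot\nu_0)^{-2}Ae'$, where $e':=(\nu\cdot\nu_0)e-(\nu\cdot e)\nu_0$ is orthogonal to $\nu$. If $\nu_0$ and $e$ are horizontal, then so is $e'$, and the first estimate in (4.1) applies. Otherwise either $\nu_0$ is not horizontal, or $e=\pm e_{n+1}$ and $|\nu_{n+1}|\ge\kappa/2$. In both cases the second estimate in (4.1) applies.

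*Step 2.* Let $\kappa\le k<k+3h\le2\kappa$. For $e\in\mathcal E$ consider

$$H(\nu):=\int_k^{k+2h}(\nu\cdot e-l\,\nu\cdot\nu_0)_+\,\mathrm dl.$$

This function is convex and $1$-homogeneous. On the unit sphere it is bounded by $Ch$ and vanishes where $s\le k$. Where $\nu\cdot\nu_0>0$ and $k<\rho_e<k+2h$, we have

$$H=\tfrac12(\nu\cdot\nu_0)(\rho_e-k)^2,\qquad Q_H=(\nu\cdot\nu_0)|\nabla^M\rho_e|^2_\nu.$$

Summing (4.2) over $e\in\mathcal E$ gives

$$\int_{\{k+h<s<k+2h\}}\zeta^2|\nabla^Ms|_\nu^2\le C\int_{\{s>k\}}|\nabla^M\zeta|^2.$$

Put $\theta_i:=\min\{1,(s-k-ih)_+/h\}$ for $i=1,2$. Using (4.2) with the Euclidean norm and the test function $\theta_1\zeta$, we infer

$$\int_{\{s>k+2h\}}\zeta^2Q\le Ch^{-2}\int_{\{s>k\}}|\nabla^M\zeta|^2.$$

By (4.4), this controls a full gradient:

$$\int_M|\nabla^M(\theta_2\zeta)|^2\le Ch^{-4}\int_{\{s>k\}}|\nabla^M\zeta|^2.$$

*Step 3.* Let $m(k,r):=\mathscr H^n(M\cap\mathbf B_r\cap\{s>k\})$. The last estimate, (4.3), and Hölder's inequality give

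$$m(k+3h,r')^{\frac{n-1}n}\le\frac{C}{h^2(r-r')}\,m(k,r)\qquad\text{for }1\le r'<r\le\tfrac32.$$

Hence $m_i:=m(2\kappa-2^{-i}\kappa,\,1+2^{-i-1})$ satisfies $m_{i+1}\le C^{i+1}m_i^{n/(n-1)}$. If $m_0$ is small enough, then $m_i\to0$, and so $s\le2\kappa$ on $M\cap\mathbf B_1$.

It remains to see that $m_0\to0$ as $\varepsilon\to0$. Suppose that subgraphs $E_j$ converge to $\{X\cdot\nu_0>0\}$ in $\mathbf B_2$. By (C2), the non-negative measures $P_{E_j}-\nabla\Phi(\nu_0)\cdot\mathrm D\mathbb 1_{E_j}$ tend to $0$ locally. By (3.3), their densities with respect to $\mathscr H^n\llcorner M_j$ have a positive lower bound on $\{s>\kappa\}$. This completes the proof. ∎

## 5 Horizontal propagation of gradient bounds

We write $x=(y,x_n)$ and consider pieces of $M$ of the form $x_n=Y(y,t)$, with the subgraph on the side $x_n>Y$. On such a piece $\partial_tY=1/\partial_nu>0$.

The next lemma is a quantitative propagation principle in the spirit of Bony [9]. The proof combines Bernstein's method with a cut-off depending on the height, as in Korevaar's gradient estimate [22].

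**Lemma 5.1** (propagation along a level set). *There is a $\delta_0\in(0,\frac12]$ with the following property. Suppose that, after a rotation of $\mathbb R^n$, the graph of a solution contains a piece as above over $\{|y|<1,\,|t|<1\}$, with $|\nabla Y|\le\delta_0$. Let $|y_1|\le\frac14$ and $0<\rho\le\frac14$. If*

$$\partial_tY\ge c_1>0\qquad\text{on }\{|y-y_1|\le\rho,\ |t|\le\rho\},$$

*then $\partial_tY\ge c_2$ on $\{|y|\le\frac18,\ |t|\le\frac\rho2\}$, where $c_2>0$ depends only on $f$, $c_1$, and $\rho$.*

*Proof.* We regard $t$ as the $n$-th variable of $Y$, and write $V=(V',V_n)$ for vectors in $\mathbb R^n$. Since $M$ is stationary for the parametric integral, $Y$ solves $\operatorname{div}\nabla\Psi(\nabla Y)=0$, where $\Psi(V):=\Phi(-V',1,-V_n)$. The matrix $a:=\nabla^2\Psi(\nabla Y)$ is bounded, and (3.1) gives $a(V,V)\ge c_0|V'|^2$. These constants are uniform for $|\nabla Y|\le1$.

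The operator $\mathcal L:=\operatorname{div}(a\nabla\,\cdot\,)$ annihilates the first derivatives of $Y$. Put

$$p:=\partial_tY,\qquad q:=|\nabla_yY|^2,\qquad D:=\sum_{\alpha<n}a(\nabla\partial_\alpha Y,\nabla\partial_\alpha Y).$$

Then

$$\mathcal Lp=0,\qquad\mathcal Lq=2D,\qquad D\ge c_0|\nabla_y^2Y|^2,\qquad a(\nabla q,\nabla q)\le4qD.$$

Let $\Lambda\ge1$ and $m\ge4$ be constants to be fixed, and set $\delta_0:=1/(2\sqrt\Lambda)$. With

$$\eta:=\tfrac14-|y-y_1|^2-\frac{t^2}{4\rho^2},$$

the function $\log p-\Lambda q-m\log\eta$ attains its minimum over $\{\eta>0\}$ at some interior point. We have $0\le\Lambda q\le\frac14$ and $\eta\le1$, and $\eta\ge\frac3{64}$ on $\{|y|\le\frac18,\ |t|\le\frac\rho2\}$. It therefore suffices to bound $p$ from below at the minimum point. By hypothesis, we may assume $|y-y_1|>\rho$ there.

Write $\mathcal L=a:\nabla^2+\beta\cdot\nabla$, where $\beta_j=\sum_{i,k}\partial_{ijk}\Psi(\nabla Y)\,\partial_{ik}Y$, and let $V:=\nabla\eta/\eta$. At the minimum point we have

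$$\nabla\log p=mV+\Lambda\nabla q\tag{5.1}$$

and

$$-a(\nabla\log p,\nabla\log p)-2\Lambda D=\mathcal L(\log p-\Lambda q)\ge m\,\frac{a:\nabla^2\eta}{\eta}-m\,a(V,V)+m\,\beta\cdot V.$$

By (5.1) and $4\Lambda q\le1$, we also have $a(\nabla\log p,\nabla\log p)\ge\frac12m^2a(V,V)-\Lambda D$. Therefore

$$\frac{c_0}4m^2|V'|^2+\Lambda D\le\frac{Cm}{\rho^2\eta}+m|\beta\cdot V|.\tag{5.2}$$

We now estimate the drift. By (Osc), there is a non-decreasing function $\epsilon$, with $\epsilon(p)\to0$ as $p\searrow0$, such that at $\nabla Y$

$$|\partial_{ijk}\Psi|\le C,\qquad|\partial_{ink}\Psi|\le\epsilon(p)\qquad\text{for }i,j,k<n,\qquad\text{and}\qquad p|\nabla^3\Psi|\le\epsilon(p).$$

We may assume $\epsilon(p)\le1$, since otherwise $p\ge c$. Every second derivative of $Y$ which involves $t$ is a component of $\nabla p$. Moreover,

$$|\nabla_yq|\le C\sqrt D,\qquad\Lambda|\partial_tq|\le2\Lambda\delta_0\,p\,|\nabla\log p|\le\tfrac12|\nabla\log p|.$$

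So (5.1) gives $|\nabla\log p|\le2m|V|+C_\Lambda\sqrt D$. With Young's inequality we obtain

$$\begin{aligned}m|\beta\cdot V|&\le Cm\sqrt D\,|V'|+C_\Lambda\epsilon(p)\big(m^2|V|^2+m\sqrt D\,|V|\big)\\&\le\Lambda D+\frac{C_1}\Lambda m^2|V'|^2+C_\Lambda\epsilon(p)\,m^2|V|^2,\end{aligned}$$

where $C_1$ does not depend on $\Lambda$. Fix $\Lambda\ge8C_1/c_0$. This fixes $\delta_0$ independently of $\rho$.

Since $|V'|\ge2\rho/\eta$ and $|V_n|\le1/(2\rho\eta)$, both $|V|^2$ and $1/(\rho^2\eta)$ are at most $C\rho^{-4}|V'|^2$. Dividing (5.2) by $m^2|V'|^2$, we arrive at

$$\frac{c_0}8\le C\rho^{-4}\Big(\frac1m+\epsilon(p)\Big).$$

If $m=m(\rho)$ is chosen large enough, this yields $\epsilon(p)\ge c\rho^4$, which is the required lower bound for $p$. ∎

## 6 A half-space theorem

We begin with the part of the strong maximum principle which survives the degeneracy. The lemma holds equally for $\Phi(-\,\cdot\,)$.

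**Lemma 6.1** (contact with a hyperplane). *Let $D$ be calibrated in $O$ and contained in a half-space $G$ with inner normal $\nu_0$. Let $X_0\in O\cap\partial D\cap\partial G$.*

1. *If $\nu_0$ is not horizontal, then $\partial D$ contains all points of $\partial G$ near $X_0$.*
2. *If $\nu_0$ is horizontal, then $\partial D$ contains all points of $\partial G$ near $X_0$ which have the same height as $X_0$.*

*Proof.* In the second case we use orthonormal coordinates $(y,t)$ on $\partial G$, centered at $X_0$ and with $t$ vertical, and a coordinate $h$ in the direction $\nu_0$. In the first case the argument is the same with $y\in\mathbb R^n$ and no variable $t$.

Suppose that $(y_1,0)\in\partial G\setminus\partial D$, with $r:=2|y_1|$ small. Then, for some $\rho\in(0,r)$, the set $D$ misses $\{|y-y_1|\le\rho,\ |t|\le\rho,\ |h|\le\rho\}$. Put

$$s:=|y-y_1|^2+(r/\rho)^2t^2,\qquad b:=\theta\big(e^{-ms}-e^{-mr^2}\big),\qquad T_b:=\nabla\Phi(\nu_0-\nabla b).$$

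By (3.1) or (3.2), we can choose $m$ so large that $\nabla^2\Phi(\nu_0):\nabla^2b>0$ on $\{s\le r^2,\ |y-y_1|\ge\rho\}$. For small $\theta>0$ it follows that $\operatorname{div}T_b<0$ on $D\cap N$, where $N:=\{0<h<b\}$.

The field $T_b$ has values in $W$, and it calibrates the normal of $\{h>b\}$ pointwise. Comparing $D$ with $D\setminus N$, we get from minimality

$$0\le\int T_b\cdot\mathrm d\big(\mathrm D\mathbb 1_{D\setminus N}-\mathrm D\mathbb 1_D\big)=\int_{D\cap N}\operatorname{div}T_b.$$

Hence $D\cap N$ is a null set. Since $b(X_0)>0$, this contradicts $X_0\in\partial D$. ∎

The next proof rotates a half-hyperplane about its edge. The same idea underlies the uniformly elliptic half-space theorem of Du, Mooney, Yang & Zhu [13]. We write

$$G:=\{x_n>0\}\subset\mathbb R^{n+1},\qquad\Pi:=\{x_n=0\}\subset\mathbb R^n.$$

**Proposition 6.2** (half-space theorem). *Let $E\subset G$ be calibrated in $\mathbb R^{n+1}$. Assume that $E-se_{n+1}\subset E$ for all $s>0$, and that $\Pi\times(-\infty,0]\subset\partial E$. Then $E=G$.*

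*Proof.* Let $\mathcal C$ be the class of all such sets. It is invariant under dilations and under translations along $\Pi$, and it is compact by (C2).

We first make an observation about any $E\in\mathcal C$. On the wall $\Pi\times(-\infty,0)$, the trace of $\mathbb 1_E$ from $G$ takes only the values $0$ and $1$, and (C1) excludes $0$. Hence

$$D:=G\setminus\overline E\ \text{ has density }0\text{ at }\mathscr H^n\text{-a.e. point of the wall.}\tag{6.1}$$

In $\{t<0\}$, the set $E^\sharp:=E\cup\{x_n\le0\}$ therefore satisfies $P_{E^\sharp}=P_E-P_G$. If $T$ calibrates $E$, then (3.4) gives there

$$\operatorname{div}(\mathbb 1_{E^\sharp}T)=P_E-\operatorname{div}(\mathbb 1_GT)\ge P_{E^\sharp}.$$

So $E^\sharp$ is calibrated in $\{t<0\}$. By (C4), so is its complement $D$, with respect to $\Phi(-\,\cdot\,)$.

Now suppose that $E\ne G$. Then $\partial E$ meets $G$, and

$$\alpha:=\inf\{t/x_n:(x,t)\in\partial E\cap G\}\in[-\infty,\infty).$$

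Take a minimizing sequence, translate it along $\Pi$, and normalize it to unit length. We obtain sets $E_k\in\mathcal C$ with the same infimum $\alpha$, and points $X_k\in\partial E_k\cap G$ on the unit circle of the $(x_n,t)$-plane. Along a subsequence, $E_k\to E_\infty\in\mathcal C$ and $X_k\to X_\infty$. Let $D_k$ and $D_\infty$ be the corresponding sets from (6.1).

*Case $\alpha=-\infty$.* Here $X_\infty=-e_{n+1}$. Since $X_k\in\partial D_k$, property (C2) in $\{t<0\}$ gives $X_\infty\in\partial D_\infty$. By Lemma 6.1 and connectedness, $\Pi\times\{-1\}\subset\partial D_\infty$. Upward translations map $D_\infty$ into itself, so $\Pi\times[-1,0)\subset\partial D_\infty$. By (C1), this contradicts (6.1).

*Case $\alpha>-\infty$.* The wedge $\{x_n>0,\ t<\alpha x_n\}$ is connected and misses $\partial E_k$. It meets $E_k$, because the wall lies in $\partial E_k$. Hence it is contained in every $E_k$, and so in $E_\infty$.

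The point $X_\infty\in\partial E_\infty$ lies on the face $\{x_n>0,\ t=\alpha x_n\}$. Lemma 6.1, applied to $D_\infty$ in the open set $G$, shows that the whole face lies in $\partial E_\infty$. Downward translations map $E_\infty$ into itself, so $E_\infty$ equals the wedge.

But a wedge is not minimizing. By (3.3), cutting off its edge along a ball of radius $R$ in $\Pi$ saves an amount of order $R^{n-1}$, at a lateral cost of order $R^{n-2}$. ∎

## 7 Classification of entire limits

An *entire limit* is the $\mathrm L^1_{\rm loc}$-limit $E$ of the subgraphs $E_j$ of solutions $u_j$ on $\mathrm B_{R_j}$, where $R_j\to\infty$, provided that $\partial E\ne\emptyset$. We regard the sequence as part of the data. We also assume that the calibrations $T_j$ converge weakly-$*$ to a field $T=T(x)$. This field calibrates $E$, and we denote its horizontal part by $\sigma$.

**Theorem 7.1** (Liouville theorem). *If* (Ber) *holds, then every entire limit is a half-space.*

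We assume (Ber) throughout this section.

**Lemma 7.2** (non-flat limits are finite). *If an entire limit $E$ is not a half-space, then $\limsup_j\sup_{\mathrm B_R}|u_j|<\infty$ for every $R$.*

*Proof.* As $s\to\pm\infty$, the sets $E+se_{n+1}$ converge monotonically to cylinders $A^\pm\times\mathbb R$ which are calibrated by $T$. Thus $A^\pm$ are minimizing, with $A^+\ne\emptyset$ and $A^-\ne\mathbb R^n$.

Suppose that $A^+$ is a half-space, say $\{x_n>0\}$. Then $E\subset G$, and $\operatorname{dist}(-se_{n+1},\partial E)\to0$ as $s\to\infty$. Take $r_i\to\infty$ with $E/r_i\to E_\infty$. The boundary of $E_\infty$ contains $-se_{n+1}$ for all $s\ge0$. By Lemma 6.1 it contains $\Pi\times(-\infty,0]$, so Proposition 6.2 gives $E_\infty=G$. Now apply Proposition 4.1 to $E_j/r_i$, with first $i$ and then $j$ large. It shows that $\nu_j\to e_n$ locally uniformly on $M_j$. Hence $E$ is a half-space, contrary to our assumption.

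The same argument for $-u_j$ and $f(-\,\cdot\,)$ shows that $A^-$ is not a half-space. By (Ber), $A^+=\mathbb R^n$ and $A^-=\emptyset$. Given $R$, (C2) then provides an $s$ such that $\overline{\mathrm B_R}\times\{-s\}\subset E$ and $\overline{\mathrm B_R}\times\{s\}$ misses $\overline E$. The same holds for $E_j$ if $j$ is large. ∎

Let $\delta_1:=\delta_0/2$. We call a point $X\in\partial E$

- *regular* if, for some $r,c>0$, we have $|\nu_j\cdot e_{n+1}|\ge c$ on $M_j\cap\mathbf B_r(X)$ for all large $j$;
- *steep* if, for some $r>0$ and some horizontal unit vector $\nu_0$, we have $|\nu_j-\nu_0|\le\delta_1$ on $M_j\cap\mathbf B_r(X)$ for all large $j$;
- *flat*, with normal $\nu(X)$, if for every $\delta>0$ there is an $r>0$ such that $|\nu_j-\nu(X)|\le\delta$ on $M_j\cap\mathbf B_r(X)$ for all large $j$.

The first two conditions are open. A flat point which is not regular has a horizontal normal and is steep. By Proposition 4.1, $X$ is flat as soon as one blow-up $\lim(E-X)/r_i$, with $r_i\searrow0$, is a half-space.

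**Lemma 7.3** (the exceptional set). *Let $E$ be an entire limit which is not a half-space. There is a set $S\subset\mathbb R^n$ with $\mathscr H^{n-2}(S)=0$ such that every $X=(x,t)\in\partial E$ with $x\notin S$ is flat. Moreover, $T$ has the Lebesgue value $\nabla\Phi(\nu(X))$ at such an $x$.*

*Proof.* By Lemma 7.2 and (C1), the functions $v_j$ are bounded in $\mathrm L^1_{\rm loc}$. We test the differentiated equation with $\eta^2\partial_ku_j$, where $\eta$ is a cut-off function, and use $|\nabla^2f(\nabla u_j)|\le C/v_j$. This gives

$$\int\eta^2\sum_k\nabla^2f(\nabla u_j)(\nabla\partial_ku_j,\nabla\partial_ku_j)\,\mathrm dx\le C\int v_j|\nabla\eta|^2\,\mathrm dx.$$

We have $\partial_kT_j=\nabla^2\Phi(\nabla u_j,-1)(\nabla\partial_ku_j,0)$, and this Hessian is bounded and non-negative. So the left-hand side controls $\int\eta^2|\nabla T_j|^2\,\mathrm dx$, and $T\in\mathrm W^{1,2}_{\rm loc}(\mathbb R^n,\mathbb R^{n+1})$. By [14, Section 2.4.3], the set

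$$S:=\Big\{x:\limsup_{r\searrow0}r^{2-n}\int_{\mathrm B_r(x)}|\nabla T|^2>0\Big\}$$

is $\mathscr H^{n-2}$-null. For $n=2$ it is empty.

Let $x\notin S$. Every sequence $r_i\searrow0$ has a subsequence along which $T(x+r_i\,\cdot\,)$ converges in $\mathrm L^2_{\rm loc}$ to a constant $T_0$, and $(E-X)/r_i$ converges as well. By (C2) and (C5), the limit set is a half-space calibrated by $T_0$. Hence $X$ is flat and $T_0=\nabla\Phi(\nu(X))$. ∎

The next lemma is the central step.

**Lemma 7.4** (a steep non-regular point forces flatness). *If an entire limit $E$ has a steep boundary point which is not regular, then $E$ is a half-space.*

*Proof.* Let this point be the origin, and suppose that $E$ is not a half-space. Put

$$Z:=\{x:(x,0)\in\partial E\text{ is not regular}\},\qquad L:=\{x\in Z:(x,0)\text{ is steep}\}.$$

Then $Z$ is closed, $L$ is relatively open in $Z$, and $0\in L$. By Lemma 7.3, the closed set $Z\setminus L$ is contained in $S$.

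*Step 1: $L$ is a Lipschitz hypersurface.* Consider a point of $L$. After a horizontal rigid motion and a dilation, it is the origin, and near it the graphs $M_j$ have the form $x_n=Y_j(y,t)$ required in Lemma 5.1. The functions $Y_j$ converge uniformly to a Lipschitz function $Y$, and locally $E=\{x_n>Y\}$.

If $(y_1,Y(y_1,0),0)$ were regular for some $|y_1|\le\frac14$, then Lemma 5.1 would make the origin regular. So, near the given point, $Z$ is the whole graph $\{x_n=Y(y,0)\}$.

We orient $L$ by the normal $\nu_L$ which points into $\{x:(x,0)\in E\}$. For $x\in L\setminus S$, the point $(x,0)$ is flat with normal $(\nu_L(x),0)$. By Lemma 7.3, the Lebesgue values of $\sigma$ satisfy

$$\sigma\cdot\nu_L=f^\infty(\nu_L)\qquad\text{on }L\setminus S.\tag{7.1}$$

*Step 2: an area bound.* Choose regular values $t_j\to0$ of $u_j$, and let

$$\mu_j:=\operatorname{div}\big(\mathbb 1_{\{u_j>t_j\}}\nabla f(\nabla u_j)\big)=\nabla f(\nabla u_j)\cdot\frac{\nabla u_j}{|\nabla u_j|}\,\mathscr H^{n-1}\llcorner\{u_j=t_j\}.$$

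Since $\nabla f(0)=0$, these measures are non-negative, and their density is at least $c$ where $|\nabla u_j|\ge1$. Testing with a cut-off function gives $\mu_j(\mathrm B_r(x))\le Cr^{n-1}$ whenever $\mathrm B_{2r}(x)\subset\mathrm B_{R_j}$.

In the coordinates of Step 1, $\{u_j=t_j\}$ contains the graph of $Y_j(\,\cdot\,,t_j)$, and $|\nabla u_j|\ge1$ there. By lower semicontinuity of area, every weak limit of the $\mu_j$ is at least $c\,\mathscr H^{n-1}\llcorner L$. Hence

$$\mathscr H^{n-1}(L\cap\mathrm B_r(x))\le Cr^{n-1}\qquad\text{for all balls in }\mathbb R^n.\tag{7.2}$$

*Step 3: $L$ has no boundary.* By Step 1, the measure $\gamma:=\nu_L\mathscr H^{n-1}\llcorner L$ is curl-free outside $Z\setminus L$. For $n=2$ this set is empty.

For $n\ge3$, cover a given compact part of $Z\setminus L$ by finitely many balls $\mathrm B_{r_i}(x_i)$ with $\sum r_i^{n-2}<\varepsilon<1$. Let $\zeta$ be a product of standard cut-off functions which vanish on these balls and equal $1$ outside their doubles. By (7.2),

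$$\int\big(|\nabla\zeta|+1-\zeta\big)\,\mathrm d|\gamma|\le C\varepsilon.$$

Multiplying test functions by $\zeta$ and sending $\varepsilon\to0$, we see that $\gamma$ is curl-free on $\mathbb R^n$. Thus $\gamma=\mathrm D\chi$ for a non-constant $\chi\in\mathrm{BV}_{\rm loc}(\mathbb R^n)$.

*Step 4: conclusion.* Mollifying $\sigma$ and using (7.1), we find

$$\operatorname{div}(\chi\sigma)=f^\infty(\nu_L)|\mathrm D\chi|.$$

By the coarea formula and (3.4), almost every superlevel set of $\chi$ is calibrated by $\sigma$. At least one of these calibrated sets is non-trivial, and by (Ber) it is a half-space. After a rigid motion it is $\{x_n>0\}$. Then $\Pi\subset\operatorname{spt}\mathrm D\chi\subset Z$, and $T$ calibrates $G$.

Almost every point of $\Pi$ lies in $L\setminus S$, and near such a point $L$ coincides with $\Pi$. Since $\sigma$ calibrates $\{x_n>0\}$, we have $\sigma\cdot e_n=f^\infty(e_n)>0$ almost everywhere on $\Pi$. Together with (7.1), this gives $\nu_L=e_n$ there. Consequently $\Pi\times\{0\}$, and with it $\Pi\times(-\infty,0]$, lies in $\partial(E\cap G)$.

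The set $E\cap G$ is calibrated by (C3). Proposition 6.2 therefore gives $G\subset E$, which contradicts Lemma 7.2. ∎

*Proof of Theorem 7.1.* Suppose that an entire limit $E$ is not a half-space. We construct one which violates Lemma 7.4.

First we claim that

$$\sup_R\ \limsup_j\ \sup_{M_j\cap\mathbf B_R}|\nabla u_j|=\infty.$$

Otherwise, by Lemma 7.2, $E$ is the subgraph of a globally Lipschitz local minimizer. Its derivatives are bounded entire solutions of a uniformly elliptic equation, so they are constant by Moser's theorem [26]. This is excluded.

After passing to a subsequence, we thus find $\rho_j\to\infty$ and $X_j\in M_j\cap\mathbf B_{\rho_j}$ such that $R_j/\rho_j\to\infty$ and $\nu_j(X_j)$ tends to a horizontal vector.

The normal of $E$ is not constant. Hence there are a fixed ball and a $\delta\in(0,\delta_1/2]$ such that $\nu_j$ oscillates by more than $2\delta$ in this ball for all large $j$. For these $j$,

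$$r_j:=\sup\big\{r:|\nu_j-\nu_j(X_j)|\le\delta\text{ on }M_j\cap\mathbf B_r(X_j)\big\}\in(0,2\rho_j].$$

A subsequence of $(E_j-X_j)/r_j$ converges to an entire limit $E'$. By construction, $0\in\partial E'$ is steep and not regular, so $E'$ is a half-space by Lemma 7.4. Then Proposition 4.1 shows that the oscillation of $\nu_j$ on $M_j\cap\mathbf B_{2r_j}(X_j)$ tends to $0$. This contradicts the definition of $r_j$. ∎

## 8 Proof of the continuity criterion

*Proof that* (Ber) *implies* (2.2). We first treat smooth solutions. If they had no common modulus, there would be solutions $u_j$ on $\mathrm B_{R_j}$, with $R_j\to\infty$, and points $x_j\in\overline{\mathrm B_1}$ such that

$$|\nabla f(\nabla u_j(x_j))-\nabla f(\nabla u_j(0))|\ge\delta>0.\tag{8.1}$$

Along a subsequence, the subgraphs of $u_j-u_j(0)$ and of $u_j-u_j(x_j)$ converge to entire limits, one of which contains the other. By Theorem 7.1 both are half-spaces, so they have the same normal $\nu_0$. By Proposition 4.1, the normals of $M_j$ above $0$ and above $x_j$ both tend to $\nu_0$. Since $\nabla f(\nabla u_j)=\nabla_\xi\Phi(\nu_j)$, this contradicts (8.1).

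Now let $u$ be a local minimizer on $\mathrm B_R(x_0)$. Take a smaller concentric ball $B$ with $|\mathrm Du|(\partial B)=0$, and take $u_0\in\mathrm W^{1,1}(\mathbb R^n)$ with the same trace as $u$ on $\partial B$. Choose smooth $g_j\to u_0$ in $\mathrm W^{1,1}$.

Smooth data on a ball satisfy the bounded slope condition. Hence there are Lipschitz minimizers $u_j$ on $B$ with boundary values $g_j$ [20, Chapter 1], and they are smooth in $B$. Their stresses $\sigma_j$ maximize $R_{g_j}$ by Theorem 1.1.

By the smooth case, a subsequence of the $\sigma_j$ converges locally uniformly to a divergence-free field $\bar\sigma$, which satisfies (2.2) on $B$. Since $f^*$ is continuous on the compact set $K$, we can pass to the limit in $R_{g_j}[\tau]\le R_{g_j}[\sigma_j]$. So $\bar\sigma$ maximizes $R_{u_0}$. By Theorem 1.1, $\bar\sigma=\nabla f(\nabla u)$ almost everywhere, whether or not the $u_j$ converge to $u$. Letting $B$ exhaust $\mathrm B_R(x_0)$ completes the argument. ∎

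*Proof that* (2.2) *implies* (Ber). Let $A\subset\mathbb R^n$ be locally minimizing. Choose $R$ with $|\mathrm D\mathbb 1_A|(\partial\mathrm B_R)=0$, and choose $u_0\in\mathrm W^{1,1}(\mathbb R^n)$ with the same trace as $\mathbb 1_A$ on $\partial\mathrm B_R$. Let $\sigma_R$ be the dual solution on $\mathrm B_R$ for the datum $R^{n+1}u_0$. It is the stress of a generalized minimizer, so it satisfies (2.2).

We use $f\ge f^\infty$, the coarea formula, and the minimality of $A$ to bound the infimum in (P) from below. With Theorem 1.1 and $f^*\ge-f(0)$, this gives

$$R^{n+1}\int_{\partial^*A\cap\mathrm B_R}f^\infty(\nu_A)\,\mathrm d\mathscr H^{n-1}\le R^{n+1}\int_{\mathrm B_R}\sigma_R\cdot\nabla u_0\,\mathrm dx+f(0)\mathscr L^n(\mathrm B_R).$$

Since $u_0-\mathbb 1_A$ has zero trace, we may replace $\nabla u_0\,\mathrm dx$ by $\mathrm{dD}\mathbb 1_A$. Therefore

$$\int_{\partial^*A\cap\mathrm B_R}\big[f^\infty(\nu_A)-\sigma_R\cdot\nu_A\big]\,\mathrm d\mathscr H^{n-1}\le\frac CR,$$

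and the integrand is non-negative. By (2.2), along some sequence $R\to\infty$ the fields $\sigma_R$ converge locally uniformly to a constant $\sigma_0\in K$. This constant calibrates $A$, so $A$ is trivial or a half-space by (C5). The proof of Theorem 2.1 is complete. ∎

## 9 A discontinuous dual solution

Our barrier is a strict version of the subcalibration of the Simons cone due to De Philippis & Paolini [11]. We replace their exponent $4$ by $7/2$.

*Proof of Theorem 2.5.* Write $x=(x',x'')\in\mathbb R^4\times\mathbb R^4$, and put

$$a:=|x'|,\qquad b:=|x''|,\qquad q:=a^{7/2}-b^{7/2},\qquad D:=\mathrm B_1\cap\{a>b\}.$$

*Step 1: a subsolution.* A direct computation in $D$ gives

$$\operatorname{div}\frac{\nabla q}{|\nabla q|}=\frac{3(a^{13/2}-b^{13/2})-\frac{11}2(ab)^{3/2}q}{(a^5+b^5)^{3/2}}.$$

We have $(ab)^{3/2}q\le\frac7{13}(a^{13/2}-b^{13/2})$. Indeed, after scaling to $ab=1$, this is the inequality $\sinh(7\theta)\le\frac7{13}\sinh(13\theta)$ for $\theta\ge0$. The numerator is therefore at least $\frac1{26}(a^{13/2}-b^{13/2})\ge\frac1{26}a^3q$, and

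$$\operatorname{div}\frac{\nabla q}{|\nabla q|}\ge c\,q\,a^{-9/2}\qquad\text{in }D.\tag{9.1}$$

Let $p:=\mu-1>2$ and $\alpha:=\min\{\frac27,1-\frac2p\}$, and set $w:=\Lambda q^\alpha$ with a large constant $\Lambda$. Since $q\le a^{7/2}\le1$ in $D$, we have

$$|\nabla w|\ge c\Lambda q^{\alpha-1}a^{5/2}\ge c\Lambda\ge1,\qquad\big|\nabla|\nabla w|\big|\le C|\nabla w|\,a^{5/2}/q.$$

Using (9.1) and the bound for $g''$, we obtain

$$\begin{aligned}\operatorname{div}\nabla f(\nabla w)&\ge g'(1)\operatorname{div}\frac{\nabla q}{|\nabla q|}-g''(|\nabla w|)\,\big|\nabla|\nabla w|\big|\\&\ge q\,a^{-9/2}\Big(c-C\Lambda^{-p}q^{p(1-\alpha)-2}a^{7-5p/2}\Big).\end{aligned}$$

By the choice of $\alpha$, we have $q^{p(1-\alpha)-2}a^{7-5p/2}\le a^{p(1-7\alpha/2)}\le1$. So $w$ is a strict subsolution in $D$ if $\Lambda$ is large.

*Step 2: the minimizer.* Let $u_0:=\Lambda\operatorname{sgn}(q)|q|^\alpha$ on $\mathrm B_2$, cut off further out. This function is continuous and belongs to $\mathrm W^{1,1}$. Let $g_j$ be mollifications of $u_0$ by radial kernels, and let $u_j$ be the Lipschitz minimizers on $\mathrm B_1$ with these data.

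By uniqueness, $u_j$ is invariant under $\mathrm O(4)\times\mathrm O(4)$ and odd under the exchange of $x'$ and $x''$. In particular it vanishes on $\{a=b\}$. The comparison principle gives

$$u_j\ge w-\sup_{\partial\mathrm B_1}|g_j-u_0|\qquad\text{in }D.$$

It also shows that the $u_j$ converge uniformly on $\overline{\mathrm B_1}$ to a function $u$. Since $g_j\to u_0$ in $\mathrm W^{1,1}$ and $f$ is Lipschitz, the minimal energies converge. By lower semicontinuity, $u$ is a generalized minimizer for $u_0$. It is even, and

$$u(0)=0,\qquad u(x',0)\ge\Lambda|x'|^{7\alpha/2}\ge\Lambda|x'|\quad\text{for }|x'|<1.\tag{9.2}$$

*Step 3: discontinuity.* The dual solution $\sigma=\nabla f(\nabla u)$ is odd. If it had a representative continuous at $0$, its value there would be $0$. On every open set $U\subset\mathrm B_1$ the pairing is bounded by $\|\sigma\|_{\mathrm L^\infty(U)}|\mathrm Du|$ [2]. So (1.1) would give $\mathrm{D^s}u=0$ near $0$, and $\nabla u=(\nabla f)^{-1}(\sigma)$ would tend to $0$ at the origin. Hence $u(x)=o(|x|)$, which contradicts (9.2). ∎

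**Remark 9.1** (singular minimizers in low dimensions). For the same $g$ and $n=2$, the function $q:=x_2(1+x_1^2)$ satisfies $\operatorname{div}(\nabla q/|\nabla q|)\ge cq$ on the upper half of $\mathrm B_{1/2}$. Steps 1 and 2, with $\alpha=1-2/p$ and reflection in the $x_1$-axis, give a minimizer which is odd in $x_2$ and satisfies $u\ge\Lambda x_2^\alpha$ for $x_2>0$. It is not Lipschitz near any point of the diameter. Thus Corollary 2.2 cannot be obtained from a gradient bound. Non-Lipschitz minimizers of radial integrands were found earlier by De Filippis; see the account in [21, Remark 1.3].
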